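\documentclass[leqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\cN}{\mathcal N}
\DeclareMathOperator{\sinc}{sinc}

\title{The least condition number of isogeometric mass matrices for shape
preserving bases of high spectral accuracy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how well conditioned a mass matrix can be when the basis is shape
preserving and resolves nearly as many eigenfunctions of the Laplacian as it
has members. We consider tensor products, on $(0,1)^d$, of totally positive
bases of $n\ge1/\delta$ functions that approximate the span of the first
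$(1-\delta)n$ Dirichlet eigenfunctions with relative $L^2$ error $\eps$. The
least possible condition number is
\[
\exp\Big(\Big(\frac{2d}{\pi^2}+o(1)\Big)\log\frac1\eps\,\log^2\frac1\delta\Big),
\]
uniformly in $n$, as $\eps,\delta\to0$ with
$\log\log(1/\eps)=o(\log(1/\delta))$. The lower bound holds for every such
basis and every diagonal scaling. It is attained by trigonometric B-splines
with geometrically clustered frequencies, supported on
$O(\log(1/\eps)\log(1/\delta))$ elements. On fine uniform meshes, maximally
smooth polynomial B-splines of odd degree need a condition number exponential
in $1/\delta$ for the same accuracy. Estimates for the stiffness matrix follow
under an inverse inequality.
\end{abstract}

\section{Introduction}

Isogeometric analysis \cite{HCB} solves partial differential equations with
the basis functions of geometric design. These bases are shape preserving: a
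function has no more sign changes than its sequence of coefficients. The
algebraic form of this property is total positivity, which B-splines and NURBS
have on all knot vectors \cite{CP}.

Smooth splines are attractive in analysis because of their spectral accuracy
\cite{CRBH,MSS}. On a fine uniform mesh, splines of degree $p$ approximate
with error $\eps$ all but a fraction $\delta\approx\log(1/\eps)/(2p)$ of the
modes that the mesh can carry.

This accuracy comes with severe ill-conditioning. Gahalaut, Tomar and Douglas
\cite{GTD} bounded the condition numbers of the mass and stiffness matrices
under $p$-refinement by $4^{pd}$ times a power of $p$. They used the stability
estimate of Scherer and Shadrin \cite{SS}, whose algebraic factor Zhong
\cite{Zhong} has since reduced. The symbol analysis of \cite{Garoni} and the
experiments of \cite{Gervasio} show that the growth is indeed exponential. In
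terms of accuracy, it is exponential in $1/\delta$.

The growth depends on the basis. For $p$-version finite elements it is
exponential for some bases and algebraic for others \cite{OD}, and the lack of
a general theory is pointed out in \cite{GTD}. Among the totally positive
bases of a \emph{fixed} spline space, B-splines are known to be optimal in
several senses \cite{CP,DP}. This leaves open what can be gained by changing
the space. Accuracy and stability are known to conflict in other approximation
problems \cite{PTK,Schaback}. Here they conflict only through shape
preservation, since the eigenfunctions themselves are orthogonal.

In this paper we minimize the condition number of the mass matrix over all
tensor products of totally positive bases with a prescribed accuracy
$(\delta,\eps)$. Theorem~\ref{th:main} gives the logarithm of the minimum,
with its sharp constant, as $\eps,\delta\to0$ with
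$\log\log(1/\eps)=o(\log(1/\delta))$. For each sufficiently small fixed
$\eps$, it shows that the logarithm has exact order $\log^2(1/\delta)$. Thus
algebraic growth in $1/\delta$ is impossible, but exponential growth is
unnecessary. We know of no earlier lower or upper bound of this order.

The lower bound assumes no mesh, no local support, no partition of unity and
no smoothness beyond continuity. Its proof passes from each length scale to
the next by an inequality between opposite corner minors of a totally positive
matrix. We derive that inequality from the classical lattice path
representation \cite{FZ}. The proof also counts singular values of a Cauchy
matrix. The logarithmic law for such counts is familiar \cite{BT,LW}, and we
prove the version that we need.

The upper bound combines known constructions. These are exponential B-splines
\cite{UB}, whose relatives are used in isogeometric analysis \cite{MPS},
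subdivision with Hurwitz masks \cite{GM}, odd reflection at the boundary as in
\cite{MSS}, and Newman's geometric nodes \cite{Newman}.

We write $C$ and $c$ for positive constants that depend at most on $d$ and may
change between occurrences. Unmarked norms are $L^2$, Euclidean or operator
norms, and $\sinc t=\sin t/t$.

Section~\ref{sec:model} introduces the matrices and the measure of accuracy.
Section~\ref{sec:tp} proves the inequalities for minors and describes the
trigonometric B-splines. Section~\ref{sec:est} contains the condition number
estimates. Section~\ref{sec:comp} compares them with those for polynomial
B-splines, and Section~\ref{sec:concl} concludes.

\section{Model problem and its discretization}\label{sec:model}

Consider $-\Delta u=f$ on the parametric domain $\Omega=(0,1)^d$, with $u=0$
on $\partial\Omega$. By a univariate \emph{basis} we mean linearly independent
continuous functions $\varphi_1,\dots,\varphi_n$ on $[0,1]$. We denote their
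span by $S$, the $L^2$ projector onto $S$ by $\Pi$, and their Gram matrix by
$G$.

We choose such a basis in each direction and form the tensor products
$\varphi_{\mathbf i}$. The mass and stiffness matrices are
\[
M=\Big(\int_\Omega\varphi_{\mathbf i}\varphi_{\mathbf j}\Big)
=G_1\otimes\dots\otimes G_d,\qquad
A=\Big(\int_\Omega\nabla\varphi_{\mathbf i}\cdot\nabla\varphi_{\mathbf j}\Big).
\]
Whenever $A$ is considered, we require $S\subset H^1_0(0,1)$. The spectral
condition number is denoted by $\kappa$.

Let $V_m$ be the span of the Dirichlet eigenfunctions $\sin r\pi x$,
$1\le r\le m$, and let $\Pi_m$ be the $L^2$ projector onto it.

\begin{definition}
A basis of $n$ functions is \emph{$(\delta,\eps)$-accurate} if
\[
\|v-\Pi v\|\le\eps\|v\|\quad\text{for all }v\in V_m,\qquad
m=\lfloor(1-\delta)n\rfloor .
\]
\end{definition}

Thus the error $\eps$ is reached with about $2/(1-\delta)$ unknowns per
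wavelength. We always assume $0<\delta,\eps\le1/10$, and put
\begin{equation}\label{eq:LT}
L=\log\frac1\eps,\qquad T=\log\frac1\delta,\qquad
\eta=\frac{\log L}{L}+\sqrt{\frac{\log(LT)}{T}} .
\end{equation}

\section{Totally positive bases and their properties}\label{sec:tp}

\subsection{Total positivity}

\begin{definition}
A matrix is \emph{totally positive} (TP) if all its minors are nonnegative. A
basis is TP if $(\varphi_j(x_i))$ is TP whenever $x_1<x_2<\cdots$.
\end{definition}

We write $Z[I,J]$ for a submatrix and $Z(I,J)$ for its determinant, and put
$\Sigma=\operatorname{diag}((-1)^j)$. We recall the following facts
\cite{Karlin,Pinkus}.
\begin{itemize}
\item[(T1)] Products and submatrices of TP matrices are TP. So is the result
of replacing adjacent columns by their sum. Every TP matrix is a limit of
matrices whose minors are all positive.
\item[(T2)] If $Z$ is TP and nonsingular, the minors of $\Sigma Z^{-1}\Sigma$
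are the absolute values of those of $Z^{-1}$. If $Z$ is also symmetric
positive definite, its Cholesky factor is TP.
\item[(T3)] Multiplication by a TP matrix does not increase the number of sign
changes of a vector, zeros being ignored. Conversely, a matrix of full column
rank with this property has no two minors of equal order and opposite sign
\cite{Schoenberg}.
\item[(T4)] If a real polynomial $\sum a_iz^i$ with positive leading
coefficient has all its zeros in the open left half-plane, then
$(a_{2j-i})_{i,j\in\mathbb Z}$ is TP \cite{Kemperman}.
\end{itemize}
The Gram matrix of a TP basis is TP by the Cauchy--Binet formula. By
multilinearity, point evaluations in a collocation matrix may be replaced by
averages over intervals, provided that the points and intervals are disjoint
and ordered.

\subsection{Corner minors}

Part (a) of the next lemma is our main tool. Part (b) is of the type
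classified by Skandera \cite{Skandera}, and the same picture proves it.

\begin{lemma}\label{le:corner}
Let $Z=\begin{pmatrix}Z_1&X\\Y&Z_2\end{pmatrix}$ be TP, where $X$ is
$k\times k$ and $Y$ is $\ell\times\ell$.
\begin{itemize}
\item[(a)] If every row sum of $Z$ is at most $1$, then
$(\det X)^{1/(k\ell)}+(\det Y)^{1/(k\ell)}\le1$.
\item[(b)] If $k=\ell$, then $\det X\det Y\le\det Z_1\det Z_2$.
\end{itemize}
\end{lemma}

\begin{proof}
By (T1) we may assume that all minors are positive. Give the vertices of
$\{1,\dots,k+\ell\}^2$ positive weights $\omega_{ij}$. A path moves up,
$(i,j)\to(i-1,j)$, or right, $(i,j)\to(i,j+1)$. Its weight is the product of
the weights of its vertices. Let $Z'_{ij}$ be the total weight of the paths
from $(i,1)$ to $(1,j)$. By Lindstr\"om's lemma \cite{FZ}, a minor of $Z'$ is
the total weight of the corresponding families of vertex-disjoint paths.

The \emph{initial minor} at $(i,j)$ is the largest contiguous minor with lower
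right corner $(i,j)$. Its paths are forced one after another: each goes right
and then up. Together they cover a rectangle, so the minor equals
$\prod_{i'\le i,\,j'\le j}\omega_{i'j'}$. We can therefore choose the weights
so that $Z'$ and $Z$ have the same initial minors. Nonzero initial minors
determine the entries recursively, so $Z'=Z$.

(a) Define $F(0,j)=1$, $F(i,k+\ell+1)=0$ and
\[
F(i,j)=\omega_{ij}\big(F(i-1,j)+F(i,j+1)\big),\qquad
q_{ij}=\omega_{ij}\frac{F(i,j+1)}{F(i,j)}\in[0,1].
\]
Then $F(i,1)\le1$ is the $i$th row sum. Append a last upward step to every
path. By telescoping, a path from $(i,1)$ has weight $F(i,1)$ times a factor
$q$ for each vertex that it leaves to the right and a factor $1-q$ for each
vertex that it leaves upward. Both $\det X$ and $\det Y$ are initial minors.
At each vertex with $i\le k$ and $j\le\ell$, the family of $X$ moves right and
that of $Y$ moves up. Hence
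\[
\det X\le\prod_{i\le k,\,j\le\ell}q_{ij},\qquad
\det Y\le\prod_{i\le k,\,j\le\ell}(1-q_{ij}),
\]
and the arithmetic--geometric mean inequality gives (a).

(b) For each $a\le k$, follow the $a$th path of $Y$ as far as $(a,a)$ and then
the $a$th path of $X$. These paths form a disjoint family for $Z_2$. They
cover the union of the rectangles of $X$ and $Y$, whose intersection is the
square of $Z_1$. The weight of the family is therefore
$\det X\det Y/\det Z_1$.
\end{proof}

\subsection{Trigonometric B-splines}\label{sec:trig}

For $0<\alpha<\pi$, let $\beta_\alpha$ be the probability density on $[-1,1]$
proportional to $\sin(\alpha(1-|x|))$. Let $\beta_0$ be the hat function. The
Fourier transform is
\begin{equation}\label{eq:beta}
\widehat\beta_\alpha(\xi)
=\frac{\sinc\frac{\xi-\alpha}2\,\sinc\frac{\xi+\alpha}2}{\sinc^2\frac\alpha2}
=\prod_{r\ge1}\frac{\cos(2^{-r}\xi)+\cos(2^{-r}\alpha)}{1+\cos(2^{-r}\alpha)} .
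\end{equation}
It is a constant multiple of $(\cos\xi-\cos\alpha)/(\alpha^2-\xi^2)$. On
$[0,\pi]$ it is positive, and it decreases there because $\cos\xi x$ does so
for $|x|\le1$.

Given frequencies $\alpha_1=0,\alpha_2,\dots,\alpha_g\in[0,\pi)$, put
$\phi=\beta_{\alpha_1}*\dots*\beta_{\alpha_g}$. With $h=1/(n+1)$ define
\begin{equation}\label{eq:basis}
\varphi_j(x)=\sum_{l\in\mathbb Z}
\Big[\phi\Big(\frac{x-2l}h-j\Big)-\phi\Big(\frac{x-2l}h+j\Big)\Big],
\qquad 1\le j\le n .
\end{equation}
These functions are of class $C^{2g-2}$, vanish at $0$ and $1$, and are
supported on at most $2g$ elements of $[0,1]$. They sum to one at distance at
least $gh$ from the boundary. If all frequencies are zero, they are polynomial
splines of degree $2g-1$.

For $0\le\theta\le\pi$ put
\[
\Lambda_i(\theta)=\sum_{l\in\mathbb Z}(\theta+2\pi l)^{2i}\,
\widehat\phi(\theta+2\pi l)^2\quad(i=0,1),\qquad
\sigma(\theta)=\prod_{j=1}^g
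\frac{|\theta^2-\alpha_j^2|}{(2\pi-\theta)^2-\alpha_j^2}.
\]

\begin{lemma}\label{le:trig}
Let $\theta_r=r\pi h$, $1\le r\le n$.
\begin{itemize}
\item[(a)] The univariate mass and stiffness matrices of \eqref{eq:basis} have
the common eigenvectors $(\sin j\theta_r)_j$, with eigenvalues
$h\Lambda_0(\theta_r)$ and $h^{-1}\Lambda_1(\theta_r)$. Moreover
$\Lambda_0\le1$, $\Lambda_1\le4$, $\Lambda_1\le16\pi^2\Lambda_0$ and
$\kappa(G)\le\widehat\phi(\pi)^{-2}$.
\item[(b)] The errors $(1-\Pi)\sin r\pi x$ are mutually orthogonal. Their
relative norms lie between $\sigma/\sqrt{1+\sigma^2}$ and $\sqrt3\,\sigma$,
where $\sigma=\sigma(\theta_r)$.
\item[(c)] The functions \eqref{eq:basis} form a TP basis.
\end{itemize}
\end{lemma}

\begin{proof}
Poisson summation gives
\begin{equation}\label{eq:poisson}
\sum_{j=1}^n\sin(j\theta_r)\varphi_j(x)
=\sum_{l\in\mathbb Z}\widehat\phi(\theta_r+2\pi l)
\sin\frac{(\theta_r+2\pi l)x}{h}.
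\end{equation}
Different pairs $(r,l)$ give different Dirichlet eigenfunctions. This proves
the eigenvalue formulas, linear independence and the orthogonality in (b).
From $|\widehat\phi|\le\widehat\beta_0$ we get $\Lambda_0\le1$ and
$\Lambda_1\le4$. Also $\Lambda_0\ge\widehat\phi(\pi)^2$, which bounds
$\kappa(G)$.

List the numbers $|\theta+2\pi l|$, $l\ne0$, in increasing order as
$\xi_1=2\pi-\theta,\xi_2,\dots$. Then $\xi_1/\xi_i\le\min(1,2/i)$ and
\[
\sigma_i:=\frac{|\widehat\phi(\xi_i)|}{\widehat\phi(\theta)}
=\prod_j\frac{|\theta^2-\alpha_j^2|}{\xi_i^2-\alpha_j^2}
\le\sigma(\theta)\frac{\xi_1^2}{\xi_i^2},\qquad \sigma_1=\sigma(\theta)\le1 .
\]
Hence $\sum\sigma_i^2\le3\sigma^2$ and
$\theta^2+\sum\xi_i^2\sigma_i^2\le16\pi^2$. The squared relative error in (b)
is $\sum\sigma_i^2/(1+\sum\sigma_i^2)$. This completes (a) and (b).

(c) Let $a^{(r)}$ be the symmetric sequence of coefficients of
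\[
\prod_j\frac{z+2\cos(2^{-r}\alpha_j)+z^{-1}}{2+2\cos(2^{-r}\alpha_j)} .
\]
The zeros $-\exp(\pm\mathrm i2^{-r}\alpha_j)$ lie in the left half-plane for
$r\ge1$, so $(a^{(r)}_{i-2j})$ is TP by (T4). Truncating the products
\eqref{eq:beta} at $r=s$ gives probability measures $\phi_s$ on
$2^{-s}\mathbb Z$ that converge weakly to $\phi\,dx$. The matrix
$(\phi_s(\{2^{-s}i-j\}))_{i,j}$ is a product of $s$ of the preceding matrices,
so it is TP. Average its rows over ordered intervals, let $s\to\infty$, and
shrink the intervals. This shows that the integer translates of $\phi$ are TP.

Let $f=\sum c_j\varphi_j\ne0$, and let $v(c)$ and $v(f)$ count the sign
changes of $c$ and of $f$ on $(0,1)$. The odd periodic extension of $f$ is the
combination of translates of $\phi$ whose coefficients are the odd periodic
extension of $c$. Applying (T3) on $(0,K)$ gives
\[
K(v(f)+1)-1\le(K+2g)(v(c)+1).
\]
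Letting $K\to\infty$ we find $v(f)\le v(c)$. Any collocation matrix can be
enlarged to one of full column rank. So, by (T3), all nonzero collocation
minors of a given order have the same sign.

Nonzero minors of each order $k\le n$ exist, so these signs are locally
constant in the frequencies. It suffices to find them when all frequencies are
zero. Then $\widehat\phi\ge0$, and \eqref{eq:poisson} shows that
$(\varphi_j(ih))_{i,j}$ is symmetric positive definite. All the signs are
therefore positive.
\end{proof}

\section{Estimates of condition number}\label{sec:est}

Section~\ref{sec:mass} treats the mass matrix and Section~\ref{sec:stiff} the
stiffness matrix.

\subsection{Mass matrix}\label{sec:mass}

The following is our main result. The notation is that of \eqref{eq:LT}.

\begin{theorem}\label{th:main}
Let $0<\delta,\eps\le1/10$ and $n\ge1/\delta$.
\begin{itemize}
\item[(a)] There is a $(\delta,\eps)$-accurate TP basis of the form
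\eqref{eq:basis}, with $g\le CLT$, whose tensor product satisfies
\[
\log\kappa(M)\le(1+C\eta)\frac{2d}{\pi^2}LT^2 .
\]
\item[(b)] For every tensor product of $(\delta,\eps)$-accurate TP bases of
$n$ functions, and every nonsingular diagonal matrix $D$,
\[
\log\kappa(DMD)\ge(1-C\eta)\frac{2d}{\pi^2}LT^2 .
\]
\end{itemize}
\end{theorem}

The two bounds agree asymptotically when $\eta\to0$, that is, when
$\eps,\delta\to0$ and $\log L=o(T)$. Part (b) says nothing when $C\eta\ge1$.

\subsubsection{Upper bound}

\begin{proof}[Proof of Theorem~\ref{th:main}(a)]
Define $\lambda\le1$ by $\pi^2/(2\lambda)=L+2\log L+5$, and let
$J=\lceil T/\lambda\rceil$. Take the frequencies
\begin{equation}\label{eq:freq}
\pi(1-e^{-j\lambda}),\qquad j=0,\dots,J,
\end{equation}
together with $\lceil1/\lambda\rceil$ further copies of the first and of the
last. Then $g\le CT/\lambda\le CLT$.

Let $\theta=\pi(1-e^{-u})$ with $0\le u\le J\lambda$. This range includes
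$[0,(1-\delta)\pi]$. Since $\theta+\alpha\le2\pi-\theta+\alpha$, the factor of
$\sigma(\theta)$ that belongs to the $j$th frequency $\alpha$ in
\eqref{eq:freq} is at most
\begin{equation}\label{eq:tanh}
\frac{|\theta-\alpha|}{2\pi-\theta-\alpha}=\tanh\frac{|u-j\lambda|}2 .
\end{equation}
Put $\psi(v)=\log\coth(|v|/2)=2\sum_{i\text{ odd}}e^{-i|v|}/i$. Integrating
the series gives
\begin{equation}\label{eq:psi}
\int_0^\infty\psi=\frac{\pi^2}4,\qquad\int_v^\infty\psi\le\psi(v)\quad(v>0).
\end{equation}
Thus $\sum_{j<0}\psi(u-j\lambda)\le\psi(u)/\lambda$, and similarly for $j>J$.
The additional copies therefore compensate for all missing indices:
\[
\log\frac1{\sigma(\theta)}\ge\sum_{j\in\mathbb Z}\psi(u-j\lambda)
\ge\frac2\lambda\int_\lambda^\infty\psi
\ge\frac{\pi^2}{2\lambda}-2\log\frac{3e}\lambda\ge L+\log\sqrt3 .
\]
Here we used $\psi(v)\le\log(3/v)$ on $(0,1]$ and $3e/\lambda\le7L$. By
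Lemma~\ref{le:trig}, the basis is TP and $(\delta,\eps)$-accurate.

For the $j$th frequency, \eqref{eq:beta} gives
$\widehat\beta_\alpha(\pi)\ge2\pi^{-2}e^{-j\lambda}$. Hence
\begin{equation}\label{eq:phipi}
\log\widehat\phi(\pi)^{-2}\le\lambda J(J+1)+\frac{CT}\lambda
\le(1+C\eta)\frac2{\pi^2}LT^2 .
\end{equation}
Finally, $\kappa(M)=\kappa(G)^d\le\widehat\phi(\pi)^{-2d}$.
\end{proof}

\subsubsection{Lower bound}

We prepare the proof of part (b) in Lemmas~\ref{le:W}--\ref{le:chain}. Fix a
$(\delta,\eps)$-accurate TP basis with $n\ge1/\delta$. Accuracy forces $\Pi$
to couple the two sides of a typical interval through many singular values.
Total positivity converts each of them into a gain in norm from one length
scale to the next.

With $\varphi=(\varphi_1,\dots,\varphi_n)^\top$, consider the kernels
\[
\Pi(x,y)=\varphi(x)^\top G^{-1}\varphi(y),\qquad
W(x,y)=\varphi(x)^\top\Sigma G^{-1}\Sigma\,\varphi(y).
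\]
We identify kernels with operators on $L^2(0,1)$ and put $\rho=\|W\|$. This is
the quantity that appears in Bauer's theory of optimal scaling \cite{Bauer}.

\begin{lemma}\label{le:W}
Every minor of $W$, at ordered points or interval averages, is at least the
absolute value of the corresponding minor of $\Pi$. As quadratic forms,
$\rho^{-1}\Pi\le W\le\rho\Pi$. If the $d$ factors of a tensor product have the
values $\rho_1,\dots,\rho_d$, then $\kappa(DMD)\ge\rho_1\cdots\rho_d$.
\end{lemma}

\begin{proof}
The first assertion follows from (T2) and the Cauchy--Binet formula. The
operator $W$ is positive on $S$ and vanishes on $S^\perp$. Its nonzero
eigenvalues are those of $Z=G\Sigma G^{-1}\Sigma$. Since
$Z^{-1}=\Sigma Z\Sigma$, they lie in $[1/\rho,\rho]$.

Let $\Sigma'=\Sigma\otimes\dots\otimes\Sigma$. The product of $DMD$ and
$\Sigma'(DMD)^{-1}\Sigma'$ has norm at most $\kappa(DMD)$. It is similar to
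$M\Sigma'M^{-1}\Sigma'$, whose spectral radius is $\rho_1\cdots\rho_d$.
\end{proof}

Divide $(0,1)$ into $m$ equal cells, and let $e_i$ be the $L^2$ normalized
indicator of the $i$th cell. Put $\widehat W=(\langle e_i,We_j\rangle)$.

\begin{lemma}\label{le:U}
The eigenvalues of $\widehat W$ lie in $[1/(4\rho),\rho]$. Its upper
triangular Cholesky factor $U$, with $\widehat W=U^\top U$, is TP. It
satisfies $U_{ii}\ge(4\rho)^{-1/2}$ and $\prod_{i\le r}U_{ii}\ge2^{-r}$ for
$r\le m$.
\end{lemma}

\begin{proof}
For $r\le m$, the vectors with components
\[
\langle e_i,\sqrt2\sin r\pi x\rangle
=\sqrt{2/m}\,\sinc\frac{r\pi}{2m}\,\sin\frac{(i-1/2)r\pi}{m}
\]
are orthogonal and have length at least $2/\pi$. Hence, for $f$ in the span of
the $e_i$,
\[
\|\Pi f\|\ge\|\Pi_mf\|-\|\Pi_m(1-\Pi)f\|\ge(2/\pi-\eps)\|f\|\ge\|f\|/2 .
\]
So $(\langle e_i,\Pi e_j\rangle)$ has no eigenvalue below $1/4$.
Lemma~\ref{le:W} now gives the eigenvalue bounds. It also shows that
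$\widehat W$ is TP and that its leading principal minor of order $r$ is at
least $4^{-r}$. The assertions on $U$ follow, using (T2).
\end{proof}

A \emph{block} is a set $B$ of consecutive indices in $\{1,\dots,m\}$. Let
$\nu(B)$ be the largest row sum of $U[B,B]$. It increases with $B$. If the
cells of $B$ fill the interval $(a,a')$, let
\[
H_B:L^2(a',1)\to L^2(0,a)
\]
be the operator with kernel $\Pi(x,y)$. For an operator $H$ with singular
values $s_i$, define its effective rank by
\[
\cN(H)=\sum_i\min(1,s_i^2/\eps^2).
\]

\begin{lemma}\label{le:growth}
Suppose $\log\rho\le LT^2$, and put $\tau=10LT^2$. Let $B$, with
$|B|\le1/\delta$, be the union of $b\ge4\tau$ consecutive blocks
$B_1,\dots,B_b$, each with at least $b$ indices. Then
\[
\log\nu(B)-\frac1b\sum_{i=1}^b\log\nu(B_i)
\ge\big(\cN(H_B)-1\big)\Big(1-\frac2b\Big)\log\frac{b-2}\tau .
\]
\end{lemma}

\begin{proof}
The left side is nonnegative, so we may assume $\cN(H_B)\ge1$. Let $k$ be an
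integer with $1\le k\le\min(\cN(H_B),b/2)$.

If $y_i\in[0,1]$ and $\sum y_i\ge k$, the elementary symmetric functions
satisfy $(r+1)E_{r+1}(y)\ge(k-r)E_r(y)$. Hence $E_k(y)\ge1$. Applied to $H_B$,
this gives
\begin{equation}\label{eq:HS}
\eps^{2k}\le E_k(s_1^2,s_2^2,\dots)
=\iint\Pi(\mathbf x,\mathbf y)^2\,d\mathbf x\,d\mathbf y
\le\iint W(\mathbf x,\mathbf y)^2\,d\mathbf x\,d\mathbf y .
\end{equation}
Here $\mathbf x$ and $\mathbf y$ run over increasing $k$-tuples to the left
and to the right of the cells of $B$, and $W(\mathbf x,\mathbf y)$ is the
corresponding minor. An index set in place of a tuple will mean integration
against the functions $e_i$.

Let $I$ be the first $k$ indices of $B$, let $I'$ be the next $k$, and let $J$
be the last $k$. Lemma~\ref{le:corner}(b) gives
\[
W(\mathbf x,\mathbf y)W(I,I)\le W(\mathbf x,I)W(I,\mathbf y),\qquad
W(I,\mathbf y)W(J,J)\le W(I,J)W(J,\mathbf y).
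\]
The principal minors here are at least $(4\rho)^{-k}$. The integral of
$W(\mathbf x,I)^2$ is at most the Gram determinant of the functions $We_i$,
$i\in I$, hence at most $\rho^{2k}$. The same holds for $W(J,\mathbf y)^2$.
Thus \eqref{eq:HS} yields
\[
\eps^k\le(4\rho)^{2k}\rho^{2k}\,W(I,J).
\]

Next, $W(I,J)=\sum_KU(K,I)U(K,J)$, and only sets $K$ that lie entirely before
$I'$ contribute. For these, Lemma~\ref{le:corner}(b) gives
$U(K,J)U(I',I')\le U(K,I')U(I',J)$. Multiplying by $U(K,I)$ and summing, we
get
\[
W(I,J)\,U(I',I')\le W(I,I')\,U(I',J)\le\rho^k\,U(I',J).
\]
Hence $U(I',J)\ge\eps^k(4\rho)^{-6k}$. Since
$\nu(B)\le\sqrt{|B|}\,\|U\|\le\sqrt{\rho/\delta}$, the definition of $\tau$
gives
\begin{equation}\label{eq:cross}
U(I',J)\ge e^{-k\tau}\nu(B)^k .
\end{equation}

Put $\ell=b-2$. For $2\le i\le b-1$, choose a row of $U[B_i,B_i]$ with sum
$\nu(B_i)$. Form a matrix $Z$ from $U$ as follows. Its rows are $I'$, followed
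by the $\ell$ chosen rows. Its columns are the sums of the columns in
$B_2,\dots,B_{b-1}$, followed by $J$. Then $Z$ is TP and its row sums are at
most $\nu(B)$. Its upper right corner is $U[I',J]$. Its lower left corner is
triangular with diagonal $\nu(B_2),\dots,\nu(B_{b-1})$.

Lemma~\ref{le:corner}(a), applied to $Z/\nu(B)$, and \eqref{eq:cross} give
\[
\Big(\prod_{i=2}^{b-1}\frac{\nu(B_i)}{\nu(B)}\Big)^{1/(k\ell)}
\le1-e^{-\tau/\ell}\le\frac\tau\ell,
\]
that is,
\begin{equation}\label{eq:gain}
\sum_{i=2}^{b-1}\log\frac{\nu(B)}{\nu(B_i)}\ge k\ell\log\frac\ell\tau .
\end{equation}
Each term on the left is at most $\tau$, because
$\nu(B_i)\ge(4\rho)^{-1/2}$. Also $\log(\ell/\tau)\ge1$. Therefore
$k\le\tau<\lfloor b/2\rfloor$. So the restriction $k\le b/2$ was not active,
and we may take $k=\lfloor\cN(H_B)\rfloor$. Add the nonnegative terms for
$i=1$ and $i=b$ to \eqref{eq:gain}, and divide by $b$.
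\end{proof}

It remains to estimate the effective ranks. We first do so for a discrete
version of $\Pi_m$. Put $N=2m+1$ and $q=\lceil2L\rceil$. The vectors
$\mathbf s_r=\sqrt{2/N}\,(\sin(ir\pi/N))_{i=1}^{2m}$ are orthonormal. Let
$P=\sum_{r\le m}\mathbf s_r\mathbf s_r^\top$.

\begin{lemma}\label{le:P}
Let $L$ exceed a suitable absolute constant. Let $L^2\le w\le R$ and
$12R\le z\le N-12R$.
\begin{itemize}
\item[(a)] The submatrix of $P$ with rows $w\le z-i\le R$ and columns
$w\le j-z\le R$ has at least
\[
\frac2{\pi^2}(L-4\log L)\log\frac Rw-CL
\]
singular values greater than $8\eps$.
\item[(b)] The submatrix with rows $|i-z|\le R$ and columns $|j-z|\ge6R$ has
effective rank at most $2q+1$.
\end{itemize}
\end{lemma}

\begin{proof}
For $i\ne j$, summation gives
\[
P_{ij}=\frac1{2N}\left[\frac{\sin(\pi(i-j)/2)}{\sin(\pi(i-j)/2N)}
-\frac{\sin(\pi(i+j)/2)}{\sin(\pi(i+j)/2N)}\right].
\]
Thus $|P_{ij}|\le1/|i-j|$, and $P_{ij}=0$ if $i-j$ is even. For odd $i$ and
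even $j$ the formula becomes
\begin{equation}\label{eq:cauchy}
P_{ij}=P_{ji}=\frac{v_iv_j}{\pi(t_i-t_j)},\qquad
t_l=\frac N\pi\,\frac{\cos(\pi z/N)-\cos(\pi l/N)}{\sin(\pi z/N)},
\end{equation}
where
\[
v_i=\pm\frac{\cos(\pi i/2N)}{\cos(\pi z/2N)},\qquad
v_j=\pm\frac{\sin(\pi j/2N)}{\sin(\pi z/2N)} .
\]
Within $6R$ of $z$, a nonnegative concave function on $[0,N]$ lies between
$1/2$ and $3/2$ times its value at $z$. So there $|v_l|\ge1/2$, and $t_l$ has
slope in $[1/2,3/2]$ as a function of $l$.

(b) Here $|t_i/t_j|\le1/2$. Expand \eqref{eq:cauchy} in powers of $t_i/t_j$
and keep $q$ terms for each parity of $i$. This gives a matrix of rank at most
$2q$. The remainder has entries at most $2^{-q}/|i-j|$, so its squared
Frobenius norm is at most $4^{-q}(4R+2)/(5R-1)\le\eps^2$.

(a) The submatrix is the direct sum of two Cauchy matrices $(1/(x+y))$, up to
diagonal factors with uniformly bounded inverses. In each of them, the values
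$x=|t_i|$ and the values $y=t_j$ both run across $[2w,R/3]$ in steps of at
most $3$. Put
\[
\mu=\frac{\pi^2}{L-4\log L}\le\frac14,\qquad
k=\Big\lfloor\frac1\mu\log\frac R{6w}\Big\rfloor,\qquad
\zeta_a=2we^{a\mu}\quad(0\le a<k).
\]
We may assume $k\ge1$. It suffices to show that each of the two Cauchy
matrices has $k$ singular values of size at least $cL\eps$.

Choose $x_a$ and $y_a$ in $[\zeta_a,\zeta_ae^{\mu^2}]$. The matrix
$(1/(x_a+y_{a'}))$ has positive minors. By Cauchy's formula, the ratio of the
minor without row $a$ and column $a'$ to the determinant is
\[
\frac{(x_a+y_a)(x_{a'}+y_{a'})}{x_a+y_{a'}}
\prod_{l\ne a}\frac{x_a+y_l}{|x_a-x_l|}
\prod_{l\ne a'}\frac{y_{a'}+x_l}{|y_{a'}-y_l|}.
\]
Let $\mu'=\mu-\mu^2$. A factor of the first product is at most
$\coth(\mu'|l-a|/2)$, multiplied by $y_l/x_l$ if $l>a$. The second product is
bounded in the same way, with $x_l/y_l$. All but $|a-a'|$ of these quotients
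cancel, and each is at most $e^{\mu^2}$. By \eqref{eq:psi}, the hyperbolic
cotangents have product at most $e^{\pi^2/\mu'}\le Ce^{\pi^2/\mu}$. The
prefactor is at most $C\min(\zeta_a,\zeta_{a'})$. So the ratio is at most
\begin{equation}\label{eq:cof}
C\sqrt{\zeta_a\zeta_{a'}}\;e^{\pi^2/\mu}\,e^{-\mu|a-a'|/4}.
\end{equation}

Now choose all $x_a$ and $y_a$ independently and uniformly among the available
values in their intervals. Each has at least $\mu^2\zeta_a/4$ possible values,
since $w\ge L^2$. Let $Z$ be the expected matrix. Its minors are the expected
minors, so \eqref{eq:cof} bounds the entries of $Z^{-1}$. The inverse of
$(\sqrt{\zeta_a\zeta_{a'}}\,Z_{aa'})$ therefore has norm at most
$C\mu^{-1}e^{\pi^2/\mu}$.

Compress the full Cauchy matrix with the normalized indicators of these sets
of values. The result is $\frac{\mu^2}4(\sqrt{\zeta_a\zeta_{a'}}\,Z_{aa'})$,
multiplied on both sides by diagonal matrices with entries at least $1$. Its
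$k$ singular values are at least $c\mu^3e^{-\pi^2/\mu}\ge cL\eps$.
\end{proof}

The space $S$ has $n-m$ more dimensions than $V_m$, and these could reduce the
coupling across any one block. We therefore treat many blocks together. By the
\emph{center} of a block we mean $N$ times the midpoint of its interval.

\begin{lemma}\label{le:chain}
Let $L,w,R$ be as in Lemma~\ref{le:P}. Let $B_1,\dots,B_r$ be blocks of $w/2$
indices whose centers lie in $[12R,N-12R]$ and are at least $7R$ apart. Then
\[
\sum_{i=1}^r\cN(H_{B_i})\ge
r\Big(\frac2{\pi^2}(L-4\log L)\log\frac Rw-CL\Big)-(n-m).
\]
\end{lemma}

\begin{proof}
Let $\#(H,s)$ count the singular values of $H$ that exceed $s$. Then
$\#(H+H',s+s')\le\#(H,s)+\#(H',s')$. If the kernel of $H$ is split into pieces
$H_i$ on disjoint product sets, then
\begin{equation}\label{eq:split}
\#(H,\eps)\le\sum_i\cN(H_i).
\end{equation}
Indeed, remove from each piece its singular values above $\eps$. The ranks of
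the removed parts are subadditive, and the squared Hilbert--Schmidt norms of
the remainders add.

We next express $P$ through $\Pi$. Let $Q:\mathbb R^{2m}\to L^2(0,1)$ be the
isometry that maps the $i$th unit vector to the normalized indicator of
$|Nx-i|<1/2$. Then
\[
Q^*\Pi_mQ=\sum_{r\le m}\sinc^2(r\pi/2N)\,\mathbf s_r\mathbf s_r^\top .
\]
The matrix $Y=\operatorname{tridiag}(-\frac14,\frac12,-\frac14)$ has the
eigenvectors $\mathbf s_r$, with eigenvalues $\sin^2(r\pi/2N)$. These are less
than $1/2$ for $r\le m$. The Taylor coefficients of $\arcsin^2(\sqrt y)/y$ are
nonnegative and have sum $\pi^2/4$. Let $\Theta$ be its Taylor polynomial of
degree $q$, evaluated at $Y$. Then $\Theta$ has bandwidth $q$,
$\|\Theta\|\le3$, and $\|\Theta Q^*\Pi_mQ-P\|\le\eps$.

The projector onto $\Pi V_m$ differs from $\Pi_m$ by at most $\eps$ in norm,
and from $\Pi$ by an operator of rank $n-m$. Therefore
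\begin{equation}\label{eq:pert}
\#(P-\Theta Q^*\Pi Q,\,4\eps)\le n-m .
\end{equation}

Removing the cells of the blocks leaves $r+1$ intervals. Assign them
alternately to two sets $\mathcal E$ and $\mathcal F$. Each interval of
$\mathcal E$ interacts with the part of $\mathcal F$ on its left and the part
on its right. This splits $1_{\mathcal E}\Pi1_{\mathcal F}$ into compressions
of the operators $H_{B_i}$ or their adjoints, one for each $i$. By
\eqref{eq:split},
\begin{equation}\label{eq:EF}
\#(1_{\mathcal E}\Pi1_{\mathcal F},\eps)\le\sum_i\cN(H_{B_i}).
\end{equation}

Consider the integers whose distance from the center of $B_i$ is between $w$
and $R$. Let $E_i$ be those on the side of $\mathcal E$ and $F_i$ the others,
and put $E=\bigcup E_i$, $F=\bigcup F_i$. In units of $1/N$, a block extends
at most $3w/4$ from its center, and $w/4>q+1$. So the $[E,F]$ submatrix of
$\Theta Q^*\Pi Q$ does not change when $\Pi$ is replaced by
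$1_{\mathcal E}\Pi1_{\mathcal F}$. By \eqref{eq:pert} and \eqref{eq:EF},
\[
\#(P[E,F],7\eps)\le n-m+\sum_i\cN(H_{B_i}).
\]
By Lemma~\ref{le:P}(b) and \eqref{eq:split}, the difference between $P[E,F]$
and $\bigoplus_iP[E_i,F_i]$ has at most $r(2q+1)$ singular values above
$\eps$. Lemma~\ref{le:P}(a), applied to each $P[E_i,F_i]$ or its transpose,
completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}(b)]
By Lemma~\ref{le:W} it suffices to show
$\log\rho\ge(1-C\eta)2\pi^{-2}LT^2$. We may assume that $\log\rho\le LT^2$ and
that $\eta$ is below a small absolute constant. Then $L$ and $T$ are large.
Put
\[
b=\Big\lceil\exp\sqrt{T\log\tau}\,\Big\rceil ,
\]
so that $b\ge\tau^2$, $\log b\le C\eta T$ and $\log\tau\le C\eta\log b$. Let
$s$ be the largest integer with $b^{s+1}\le1/\delta$, and let
$m'=b^s\lfloor m/b^s\rfloor\ge n/2$.

For $0\le j\le s$, partition $\{1,\dots,m'\}$ into blocks of $b^j$ indices.
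Let $a_j$ and $k_j$ be the means of $\log\nu(B)$ and of $\cN(H_B)$ over these
blocks. The $a_j$ are nondecreasing. By Lemma~\ref{le:U},
\begin{equation}\label{eq:ends}
a_0\ge-\log2,\qquad a_s\le\tfrac12(\log\rho+T).
\end{equation}

Let $2\le j\le s-1$, $R=b^s$ and $w=2b^j$. Discard the blocks whose centers
lie outside $[12R,N-12R]$. They form a fraction at most $Cb^s/n\le C/b$ of all
blocks. Sort the others by their position modulo $4b^{s-j}$. Within a class
the centers are at least $8R$ apart, so Lemma~\ref{le:chain} applies. The
terms $n-m\le2\delta n$ cost at most $8b^{s-j}\delta n$ in total, which is at
most $C/b$ per block. Since $b\ge T$, it follows that
\[
k_j\ge\frac2{\pi^2}(L-4\log L)(s-j)\log b-CL .
\]

Average Lemma~\ref{le:growth} over each level and sum over $j$. We obtain
\begin{align*}
a_s-a_0&\ge\Big(1-\frac2b\Big)\log\frac{b-2}{\tau}\sum_{j=2}^{s-1}(k_j-1)\\
&\ge(1-C\eta)\frac{L}{\pi^2}\big((s-2)\log b\big)^2-CLT .
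\end{align*}
Finally, $(s-2)\log b\ge T-4\log b\ge(1-C\eta)T$. The claim follows from
\eqref{eq:ends}.
\end{proof}

\begin{remark}
One can also ask that $n$ functions resolve all of $V_n$. The construction
does so with $\delta=1/(n+1)$, and the lower bound applies with $\delta=1/n$.
The least value of $\log\kappa(M)$ is then $(2d/\pi^2+o(1))L\log^2n$, as
$\eps\to0$ and $n\to\infty$ with $\log L=o(\log n)$.
\end{remark}

\begin{remark}
A geometry map whose Jacobian determinant is bounded above and away from zero
changes $\kappa(DMD)$ by a bounded factor. The theorem therefore carries over
to physical patches, with accuracy measured on the parametric domain and
constants that depend on the map.
\end{remark}

\subsection{Stiffness matrix}\label{sec:stiff}

\begin{theorem}\label{th:stiff}
Let $\delta,\eps,n$ be as in Theorem~\ref{th:main}.
\begin{itemize}
\item[(a)] The basis of Theorem~\ref{th:main}(a) satisfies
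$\|v'\|\le4\pi h^{-1}\|v\|$ for $v\in S$, and
\[
\kappa(A)\le Ch^{-2}+\exp\Big((1+C\eta)\frac{2d}{\pi^2}LT^2\Big).
\]
\item[(b)] Suppose that the bases in Theorem~\ref{th:main}(b) lie in
$H_0^1(0,1)$ and satisfy $\|v'\|\le\Gamma\|v\|$ on their spans. Then
\[
\kappa(DAD)\ge\frac{\pi^2}{\Gamma^2}
\exp\Big((1-C\eta)\frac{2d}{\pi^2}LT^2\Big).
\]
\end{itemize}
\end{theorem}

\begin{proof}
(a) The inverse inequality is in Lemma~\ref{le:trig}(a). By the same lemma,
the eigenvalue of $h^{2-d}A$ with frequency vector
$\vartheta\in[\pi h,\pi)^d$ lies between
$|\vartheta|^2\prod_i\widehat\phi(\vartheta_i)^2$ and $4d$. If all
$\vartheta_i\le1/g$, then
$\widehat\phi(\vartheta_i)\ge\cos(g\vartheta_i)\ge1/2$, and the eigenvalue is
at least $ch^2$. Otherwise it is at least $g^{-2}\widehat\phi(\pi)^{2d}$. Now
use \eqref{eq:phipi} and $g\le CLT$.

(b) As quadratic forms, $d\pi^2M\le A\le d\Gamma^2M$. Apply
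Theorem~\ref{th:main}(b).
\end{proof}

So the stiffness matrix obeys the same sharp law among bases with
$\Gamma\le4\pi(n+1)$, provided that $\eta\to0$ and $\log n=o(LT^2)$.

\section{Comparison with polynomial B-splines}\label{sec:comp}

Take all frequencies equal to zero, so that $p=2g-1$ and
$\sigma(\theta)=(\theta/(2\pi-\theta))^{p+1}$. By Lemma~\ref{le:trig}, this
basis is $(\delta,\eps)$-accurate on arbitrarily fine meshes only if
\begin{equation}\label{eq:polyacc}
\Big(\frac{1-\delta}{1+\delta}\Big)^{p+1}\le\frac{\eps}{\sqrt{1-\eps^2}},
\end{equation}
and
\begin{equation}\label{eq:polycond}
\liminf_{h\to0}\kappa(G)\ge\frac{\Lambda_0(0)}{\Lambda_0(\pi)}
\ge\frac1{2.1}\Big(\frac\pi2\Big)^{2p+2}.
\end{equation}
Hence $p+1\ge cL/\delta$, and $\log\kappa(M)\ge cL/\delta$ on fine meshes.

The same holds for the B-splines on the open uniform knot vector, all but
$O(p)$ of which belong to \eqref{eq:basis}. Eigenvalue interlacing gives
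\eqref{eq:polycond}. If \eqref{eq:polyacc} fails, the number of modes in $V_m$
with error above $\eps$ tends to infinity. The error of some combination of
them is then orthogonal to the $O(p)$ additional functions, which cannot
reduce it.

As an example, let $\delta=1/64$ and $\eps=0.02$. Take the seven frequencies
$\pi(1-2^{-j})$, $j=0,\dots,6$. For $\theta\le63\pi/64$, the two frequencies
that enclose $\theta$ contribute at most $(3-2\sqrt2)^2$ to $\sigma(\theta)$,
by \eqref{eq:tanh}. The other five contribute at most
$\frac35\cdot\frac79\cdot\frac{15}{17}\cdot\frac{31}{33}\cdot\frac{63}{65}$.
So $\sqrt3\,\sigma<0.02$. Formula \eqref{eq:beta} gives
$\widehat\phi(\pi)\approx1.88\cdot10^{-7}$. Table~\ref{tab:ex} compares this
with \eqref{eq:polyacc} and \eqref{eq:polycond}. Its entries are evaluations
of these formulas, not results of matrix computations.

\begin{table}[ht]
\caption{Univariate bases with $\delta=1/64$ and $\eps=0.02$ on fine uniform
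meshes}\label{tab:ex}
\begin{center}
\begin{tabular}{|l|c|c|}\hline
Basis & Elements in a support & $\kappa(G)$\\\hline
Polynomial B-splines, odd degree & $\ge126$ & $>10^{49}$\\\hline
Trigonometric B-splines & $14$ & $<3\cdot10^{13}$\\\hline
\end{tabular}
\end{center}
\end{table}

\section{Conclusions}\label{sec:concl}

For tensor products of totally positive bases, the cost of resolving all but a
fraction $\delta$ of the spectrum with error $\eps$ is a mass matrix condition
number $\exp((2d/\pi^2+o(1))LT^2)$, in the regime $\eta\to0$. No choice of
knots, univariate weights, function space or diagonal scaling does better.
Trigonometric B-splines on a uniform mesh attain this value. They do not
reproduce the polynomials of degree about $L/(2\delta)$, so the comparison
with polynomial splines concerns spectral accuracy and not the order of
convergence in $h$.

Three questions remain. The error term $\eta$ is too large for the lower bound
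to be informative at practical parameter values. The theorem does not give the
sharp constant when one of $\delta$ and $\eps$ is fixed. Finally, we do not
know whether the inverse inequality is needed in Theorem~\ref{th:stiff}(b).

\end{document}
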